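# Conditional Belief, Ambiguity and Sets of Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Eijck and Li introduced a calculus CN for conditional belief as willingness to bet, and observed that it leaves room for ambiguity aversion. We ask which conditional beliefs an ambiguity averse agent can actually have. Our agent has a finite set of strictly positive priors and judges a bet by its worst case.

The answer depends on how she updates. If she keeps only the priors that make the condition most likely, every finite conditional neighbourhood model can occur, and CN is complete. If she conditions all her priors, CN is incomplete. For this case we characterize the finite models that occur, and obtain a complete calculus by adding one infinite family of axioms. No set of axiom schemes in a bounded number of proposition letters would suffice.

The characterization follows from a more general theorem. It gives a necessary and sufficient condition for a list of comparisons between lower conditional probabilities on a finite set to be satisfiable by finitely many strictly positive priors.

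## 1 Introduction

This paper determines the logic of conditional belief for an agent who has finitely many strictly positive priors and judges a bet by its worst case, as in the maxmin model of Gilboa and Schmeidler [8].

In the conditional neighbourhood models of van Eijck and Li [5], an agent believes $\psi$ given $\phi$ if, supposing $\phi$, she would rather bet on $\psi$ than against it. They use an Ellsberg urn to show that their calculus CN is weaker than the logic of a single probability measure, and they note that the difference allows for ambiguity aversion. But their models do not link beliefs under different conditions at all. Which of these models describe an ambiguity averse agent?

Their urn is easy to account for. It holds 30 red balls, 30 green balls, and 60 that are yellow or blue. Suppose Alice entertains two hypotheses: there are 10 yellow balls, or there are 50. Given that the ball drawn is red or yellow, the worst-case probability of red is $3/8$ and that of yellow is $1/4$. So she bets on red against yellow, and likewise on green against blue. Yet she is indifferent between "red or green" and "yellow or blue", which violates the Sure Thing Principle.

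The general question is harder. For one prior, beliefs are linear inequalities, and the cancellation conditions of Kraft, Pratt and Seidenberg [13] and Scott [17] say when they can be solved. For a set of priors, each belief compares two minima of ratios, and these may be attained by different priors.

Section 2 defines the semantics for two standard updating rules. Section 3 proves the representation theorems for prior-by-prior updating. Section 4 gives a complete calculus for that rule and shows that there is no finite one. Section 5 shows that CN itself is complete for maximum likelihood updating. Section 6 discusses related work. The longer proofs are in the appendices.

## 2 Maxmin Semantics

Let $a$ range over a finite non-empty set of agents. The language of [5] is
$$\phi::=\top\mid p\mid\neg\phi\mid(\phi\wedge\phi)\mid B_a(\phi,\phi),$$
where $B_a(\phi,\psi)$ says that $a$ believes $\psi$ given $\phi$. We write $K_a\phi$ for $\neg B_a(\neg\phi,\top)$ and $\check K_a\phi$ for $\neg K_a\neg\phi$. We use the version of the models in which knowledge cells are given explicitly [5, Appendix A].

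**Definition 1.** A *belief cell* is a pair $(S,N)$, where $S$ is a non-empty set and $N$ assigns to each $X\subseteq S$ a family $N(X)$ of subsets of $X$, such that:

- **(d)** if $Y\in N(X)$, then $X\setminus Y\notin N(X)$;
- **(sc)** if $Y\subsetneq Z\subseteq X$ and $X\setminus Y\notin N(X)$, then $Z\in N(X)$.

A *conditional neighbourhood model* consists of a non-empty set of worlds, a valuation, and for each agent a partition of the worlds into belief cells. If $(S,N)$ is the cell of $a$ that contains $w$, then
$$w\vDash B_a(\phi,\psi)\quad\text{iff}\quad S\cap[\![\phi\wedge\psi]\!]\in N(S\cap[\![\phi]\!]).$$

The two conditions imply that $\emptyset\notin N(X)$, and that $X\in N(X)$ whenever $X\neq\emptyset$. So $K_a\phi$ says that $\phi$ holds throughout the cell.

The calculus CN is sound for these models. Its rules are modus ponens and necessitation for $K_a$. Its axioms are the propositional tautologies and the following.

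| Name | Axiom |
|---|---|
| (Dist-K) | $K_a(\phi\to\psi)\to(K_a\phi\to K_a\psi)$ |
| (T) | $K_a\phi\to\phi$ |
| (5B) | $B_a(\phi,\psi)\to K_aB_a(\phi,\psi)$ |
| (4B) | $\neg B_a(\phi,\psi)\to K_a\neg B_a(\phi,\psi)$ |
| (D) | $B_a(\phi,\psi)\to\neg B_a(\phi,\neg\psi)$ |
| (EC) | $K_a(\phi\leftrightarrow\psi)\to(B_a(\phi,\chi)\to B_a(\psi,\chi))$ |
| (M) | $K_a(\phi\to\psi)\to(B_a(\chi,\phi)\to B_a(\chi,\psi))$ |
| (C) | $B_a(\phi,\psi)\to B_a(\phi,\phi\wedge\psi)$ |
| (SC) | $\neg B_a(\chi,\neg\phi)\wedge\check K_a(\chi\wedge\neg\phi\wedge\psi)\to B_a(\chi,\phi\vee\psi)$ |

In [5], (SC) is displayed without the condition $\chi$. We give the form used in the completeness proof there.

**Definition 2.** A *prior* on a countable set is a probability measure that gives every point positive probability. A *multi-prior model* consists of a non-empty countable set of worlds, a valuation, a partition for each agent, and a finite non-empty set $\mathcal P$ of priors on each cell $S$ of each partition.

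Under *prior-by-prior updating*, we put $N(\emptyset)=\emptyset$ and, for non-empty $X\subseteq S$,
$$N(X)=\Big\{Y\subseteq X:\ \min_{P\in\mathcal P}P(Y\mid X)>\min_{P\in\mathcal P}P(X\setminus Y\mid X)\Big\}.$$
Under *maximum likelihood updating*, both minima range only over those $P\in\mathcal P$ that maximize $P(X)$. In either case we say that $\mathcal P$ *represents* $(S,N)$, and evaluate formulas as in Definition 1.

With one prior per cell, both rules give the weight semantics of [5].

**Proposition 3.** *Under either rule, $(S,N)$ is a belief cell. Hence CN is sound for multi-prior models.*

*Proof.* Condition (d) is clear. For (sc), let $m(Y)$ be the relevant minimum of $P(Y\mid X)$. The priors are strictly positive and finite in number, so $m$ is strictly monotone. If $Y\subsetneq Z\subseteq X$ and $X\setminus Y\notin N(X)$, then $m(Z)>m(Y)\ge m(X\setminus Y)>m(X\setminus Z)$. ∎

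A *bet* on $S$ is a pair $e=(e^+,e^-)$ of disjoint non-empty subsets of $S$. It is won on $e^+$, lost on $e^-$, and called off elsewhere. Its *condition* is $c(e)=e^+\cup e^-$, and its *opposite* is $\bar e=(e^-,e^+)$. In a belief cell, $e$ is *acceptable* if $e^-\notin N(c(e))$. The acceptable bets determine $N$.

The *lower odds* of $e$ are
$$\ell(e)=\min_{P\in\mathcal P}\frac{P(e^+)}{P(e^-)}.$$
The lower probability of $e^+$ given $c(e)$ is $\ell(e)/(1+\ell(e))$, so comparing lower odds is the same as comparing lower conditional probabilities. Under prior-by-prior updating, $e$ is acceptable iff $\ell(e)\ge\ell(\bar e)$.

**Example 4.** On $\{x,y,z\}$ take the priors proportional to $(1,2,4)$, $(4,1,2)$ and $(2,4,1)$. The bet on $x$ against $y$ has lower odds $1/2$, and its opposite has lower odds $1/4$. By symmetry, under prior-by-prior updating the agent bets on $x$ against $y$, on $y$ against $z$, and on $z$ against $x$. So her beliefs need not come from any ordering of events.

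## 3 Rings and Representation

### Comparing Lower Conditional Probabilities

A *comparison system* on $S$ is a finite non-empty family $(e_i,f_i)_{i\in E}$ of pairs of bets, with some indices marked as *strict*. A set of priors *satisfies* it if $\ell(e_i)\ge\ell(f_i)$ for all $i$, with strict inequality at the strict indices. We write $\mathbf 1_X$ for the indicator function of $X$.

**Definition 5.** A *ring* on a non-empty set $I\subseteq E$ consists of real numbers $t_i>0$ and $\lambda_{ij}\ge0$, for $i,j\in I$, with two properties. First, the graph that has an edge $i\to j$ whenever $\lambda_{ij}>0$ is strongly connected. Second, for each $i\in I$, pointwise on $S$,
$$\sum_{j\in I}\lambda_{ij}\mathbf 1_{e_j^+}\le\mathbf 1_{f_i^+},\tag{R1}$$
$$\sum_{j\in I}\lambda_{ij}t_j\mathbf 1_{e_j^-}\ge t_i\mathbf 1_{f_i^-}.\tag{R2}$$
Row $i$ is *exact* if both inequalities are equalities. The ring is *exact* if all its rows are.

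By (R2), every index in a ring has an outgoing edge.

To interpret the definition, let $e_i$ and $f_i$ both pay $1$ when won and cost $t_i$ when lost. Row $i$ describes a portfolio of the bets $e_j$. In every world, its gross gains are at most those of $f_i$, and its gross losses are at least those of $f_i$. So each bet that was ranked lower is at least as good as a portfolio of the bets that were ranked higher.

**Theorem 6.** *A comparison system on a finite set is satisfied by some finite non-empty set of priors iff every ring is exact and contains no strict index. In that case $|E|$ priors suffice. The "only if" direction also holds on countable sets.*

*Proof.* Suppose $\mathcal P$ satisfies the system, and take a ring on $I$. Let $\mu=\min_{i\in I}\ell(e_i)/t_i>0$, and let $J$ be the set of indices attaining this minimum. Take $i\in J$ and a prior $P$ attaining $\ell(f_i)$. Then
$$\begin{aligned}
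P(f_i^+)&\ge\sum_j\lambda_{ij}P(e_j^+)\ \ge\ \sum_j\lambda_{ij}\ell(e_j)P(e_j^-)\ \ge\ \mu\sum_j\lambda_{ij}t_jP(e_j^-)\\
&\ge\mu t_iP(f_i^-)\ =\ \ell(e_i)P(f_i^-)\ \ge\ \ell(f_i)P(f_i^-)\ =\ P(f_i^+).
\end{aligned}$$
So all five inequalities are equalities. As $P$ is strictly positive, the first and fourth show that row $i$ is exact. The fifth shows that $i$ is not strict. The third shows that all successors of $i$ lie in $J$. By strong connectivity, $J=I$.

For the converse, see Appendix A. ∎

**Example 7.** Rational priors do not suffice in Theorem 6. On $\{1,\dots,8\}$, write sets as strings of digits, and put $p=\ell(12,34)$ and $q=\ell(56,78)$. Require
$$\ell(2,3),\ \ell(56,7),\ \ell(5,8)\ \ge\ p,\qquad \ell(1,34),\ \ell(2,4),\ \ell(6,8)\ \ge\ q.$$
The constraints on $\{1,2,3,4\}$ give $p\ge q+pq/(p+q)$. Those on $\{5,6,7,8\}$ give $q\ge p(p+q)/(2p+q)$. For $r=p/q$ these say $r^2\ge r+1$ and $r^2\le r+1$, so $r$ must be the golden ratio. For that ratio, a single prior meets all six constraints with equality.

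### Representing Beliefs

Beliefs compare each bet with its opposite. By a *ring of bets* $(e_i)_{i\in I}$ we mean a ring for the comparisons $(e_i,\bar e_i)$. Its inequalities are
$$\sum_j\lambda_{ij}\mathbf 1_{e_j^+}\le\mathbf 1_{e_i^-},\qquad\sum_j\lambda_{ij}t_j\mathbf 1_{e_j^-}\ge t_i\mathbf 1_{e_i^+}.$$

**Theorem 8.** *For a finite belief cell $(S,N)$ and prior-by-prior updating, the following are equivalent.*

1. *Some finite set of priors represents $(S,N)$.*
2. *Some set of at most $3^{|S|}$ rational priors represents $(S,N)$.*
3. *In every ring of acceptable bets, all bets have the same condition.*

*It suffices to check (3) for rings without repeated bets. The implication from (1) to (3) also holds for countable cells.*

*Proof.* Clearly (2) implies (1). Assume (1). By Theorem 6, every ring of acceptable bets is exact. So an edge $i\to j$ implies $e_j^+\subseteq e_i^-$ and $e_j^-\subseteq e_i^+$, and hence $c(e_j)\subseteq c(e_i)$. Strong connectivity gives (3).

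Now assume (3) for rings without repetitions. The case $|S|=1$ is trivial. Otherwise form the system of all comparisons $(e,\bar e)$, indexed by the acceptable bets $e$. Mark $e$ as strict if $\bar e$ is not acceptable.

Take a ring in this system, and let $X$ be the common condition of its bets. An edge $e\to f$ implies $f^+\subseteq e^-$. Since $f$ is acceptable, $X\setminus f^+\notin N(X)$. If the inclusion were proper, (sc) would give $e^-\in N(X)$, although $e$ is acceptable. So $f=\bar e$.

The ring therefore consists of two opposite bets, neither of them strict. Its inequalities reduce to
$$\lambda_{e\bar e}\le1,\qquad\lambda_{\bar ee}\le1,\qquad\lambda_{e\bar e}t_{\bar e}\ge t_e,\qquad\lambda_{\bar ee}t_e\ge t_{\bar e}.$$
Hence $t_e=t_{\bar e}$, both multipliers are $1$, and the ring is exact.

By Theorem 6, at most $3^{|S|}$ priors satisfy the system. We can rescale each ring so that $t_e=t_{\bar e}=1$, so the priors can be taken rational, by the last paragraph of Appendix A.

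These priors represent the cell. If $e$ is acceptable, then $\ell(e)\ge\ell(\bar e)$. If it is not, then $\bar e$ is acceptable by (d), and strict, so $\ell(\bar e)>\ell(e)$. ∎

**Example 9.** Let $m\ge5$, and take worlds $x_i,y_i$ with indices modulo $m$. Put
$$G_i=\{x_i,y_i\},\qquad H_i=G_{i+1}\cup G_{i+2}\cup\{x_{i-1},y_{i-2}\}.$$
Think of $m$ stables with two horses each. Can Alice be willing, for every $i$, to back stable $G_i$ against the six horses in $H_i$?

The sets $G_{i+1}$ and $G_{i+2}$ are disjoint subsets of $H_i$, and $H_{i+1}\cup H_{i+2}$ contains $G_i$. So the bets $(G_i,H_i)$ form a ring, with $t_i=1$, $\lambda_{i,i+1}=\lambda_{i,i+2}=1$, and all other multipliers zero. Their conditions differ. Hence no finite set of priors, updated prior by prior, makes them all acceptable.

## 4 Incompleteness and Completeness for Prior-by-Prior Updating

In this section, validity means truth in all multi-prior models under prior-by-prior updating.

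### A Complete Calculus

Condition (3) can be expressed in the language by the device that Segerberg [18] and Gärdenfors [6] use for Scott's condition. Fix positive reals $t_1,\dots,t_n$ and a non-negative $n\times n$ matrix $(\lambda_{ij})$ with a strongly connected graph. Given formulas $\phi_i,\psi_i$, put $\alpha_i=\phi_i\wedge\psi_i$ and $\beta_i=\phi_i\wedge\neg\psi_i$.

Consider the pairs $x,y\in\{0,1\}^n$ such that
$$\sum_j\lambda_{ij}x_j\le y_i\quad\text{and}\quad\sum_j\lambda_{ij}t_jy_j\ge t_ix_i\qquad\text{for all }i.$$
For each such pair, form the conjunction saying that every $\alpha_i$ has truth value $x_i$ and every $\beta_i$ has truth value $y_i$. Let $\mathrm{Cov}$ be the disjunction of these conjunctions. The new axioms are
$$K_a\mathrm{Cov}\wedge\bigwedge_i\big(\check K_a\alpha_i\wedge\check K_a\beta_i\wedge\neg B_a(\phi_i,\neg\psi_i)\big)\ \to\ \bigwedge_iK_a(\phi_i\leftrightarrow\phi_1).\tag{Ring}$$

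No numbers occur in these formulas. For each $n$ there are only finitely many schemes, and they can be computed, because the first-order theory of the reals is decidable.

**Theorem 10.** *CN⊕(Ring) is sound and complete for multi-prior models under prior-by-prior updating. Every consistent formula holds at some world of a finite model with rational priors.*

*Proof.* The antecedent of (Ring) says that the pairs $(\alpha_i,\beta_i)$ define a ring of acceptable bets in the current cell. So soundness follows from Proposition 3 and Theorem 8. For the rest, see Appendix B. ∎

### No Finite Calculus

**Lemma 11.** *For every $m\ge7$ there is a belief cell on $2m$ worlds in which the bets of Example 9 are acceptable, and every ring of acceptable bets has at least $m/2$ members.*

*Proof.* See Appendix C. ∎

**Theorem 12.** *For every $k$, some instance of (Ring) is not provable in CN extended with all substitution instances of all valid formulas that have at most $k$ proposition letters. In particular, CN is incomplete for prior-by-prior updating, and so is every sound extension of CN by finitely many axiom schemes.*

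*Proof.* Choose $m\ge7$ with $m/2>3^{2^k}$, and take the cell $(S,N)$ of Lemma 11. Let $S$ be the set of worlds, and give every agent this one cell.

Let $\gamma$ be a valid formula with at most $k$ letters, and fix any valuation. The letters of $\gamma$ divide $S$ into a set $S'$ of at most $2^k$ classes. For $X\subseteq S'$ put
$$N'(X)=\{Y\subseteq X:\ \textstyle\bigcup Y\in N(\bigcup X)\}.$$
Then $(S',N')$ is a belief cell. By induction, each subformula of $\gamma$ has the same truth value at a world as at its class.

A ring of distinct acceptable bets in $(S',N')$ would have at most $3^{2^k}$ members. Taking unions would turn it into a ring of the same size in $(S,N)$. So there is no such ring, and $(S',N')$ is representable by Theorem 8. Hence $\gamma$ holds throughout $S'$, and so throughout $S$.

Since the valuation was arbitrary, all substitution instances of $\gamma$ hold throughout $S$ under every valuation. So do the axioms of CN, and the rules preserve this property. But the instance of (Ring) belonging to Example 9 fails when letters $p_i,q_i$, standing for $\phi_i,\psi_i$, denote $G_i\cup H_i$ and $G_i$. ∎

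Together with Alice's urn, this places CN⊕(Ring) strictly between CN and the logic of a single prior.

### Public Announcement

The two announcement operations of [5] shrink or split a cell. They leave $N(X)$ unchanged for each $X$ inside a new cell. Conditioning every prior on the new cell has the same effect, since it leaves $P(\cdot\mid X)$ unchanged. So the reduction axioms of [5] remain valid for this update of multi-prior models. Every formula with announcements is therefore equivalent to one without, to which Theorem 10 applies.

## 5 Completeness of CN for Maximum Likelihood Updating

Maximum likelihood updating can select different priors for different conditions. This turns out to remove every link between the conditions.

**Theorem 13.** *Under maximum likelihood updating, every finite belief cell is represented by a finite set of rational priors. CN is sound and complete for multi-prior models under this rule.*

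*Proof.* Let $(S,N)$ be a belief cell with $n=|S|\ge2$, the case $n=1$ being trivial. Throughout, $X$ and $X'$ range over the non-empty proper subsets of $S$.

For each $X$ there is a finite non-empty set $\mathcal Q_X$ of rational priors on $X$ such that, for $Y\subseteq X$,
$$Y\in N(X)\quad\text{iff}\quad\min_{Q\in\mathcal Q_X}Q(Y)>\min_{Q\in\mathcal Q_X}Q(X\setminus Y).$$
To see this, apply the argument from (3) to (2) in Theorem 8 to just the acceptable bets with condition $X$. For these bets (3) holds trivially.

We must combine these sets and also get $N(S)$ right, although no prior is discarded under the condition $S$. Define
$$r(X)=\begin{cases}|X|&\text{if }S\setminus X\in N(S),\\ n+|X|&\text{if }X\in N(S),\\ n&\text{otherwise.}\end{cases}$$
Then $X\in N(S)$ iff $r(X)>r(S\setminus X)$.

Also, $X\subsetneq X'$ implies $r(X)<r(X')$. If $S\setminus X\in N(S)$, this holds because $r(X)=|X|<|X'|\le r(X')$. Otherwise (sc) gives $X'\in N(S)$, so $r(X')=n+|X'|>r(X)$.

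Let $\delta>0$ be small and rational. For $Q\in\mathcal Q_X$, let $P_{X,Q}$ agree with $(1-\delta^{r(X)})Q$ on $X$ and spread the remaining mass evenly over $S\setminus X$. Let $\mathcal P$ consist of all these priors.

For small $\delta$, the priors that minimize $P(S\setminus X)$ are exactly the $P_{X,Q}$, which give it the value $\delta^{r(X)}$. Indeed, if $X'\not\subseteq X$, then $P_{X',Q'}(S\setminus X)$ has a positive limit as $\delta\to0$. If $X'\subsetneq X$, it is at least $\delta^{r(X')}/n$, which exceeds $\delta^{r(X)}$ once $\delta<1/n$.

So updating on $X$ yields exactly $\mathcal Q_X$, and hence $N(X)$. Under the condition $S$, the lower probability of $X$ is $\delta^{r(S\setminus X)}$ and that of its complement is $\delta^{r(X)}$. The former is larger iff $X\in N(S)$. Thus $\mathcal P$ represents $(S,N)$.

Soundness is Proposition 3. For completeness, see Appendix B. ∎

## 6 Conclusions and Future Work

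We asked which conditional beliefs are open to a maxmin agent with finitely many strictly positive priors. Under maximum likelihood updating, her logic is exactly CN. Under prior-by-prior updating, it is CN⊕(Ring), which cannot be obtained from CN by adding finitely many schemes.

The closest earlier representation theorem that we know is due to Capotorti, Coletti and Vantaggi [3]. They characterize the orderings of unconditional events that come from a lower probability. Theorem 6 treats comparisons under varying conditions, for strictly positive priors. Example 4 shows why orderings of events do not settle our question.

Both updating rules are well known in decision theory: see Gilboa and Schmeidler [9] for maximum likelihood updating, and Pires [15] for prior-by-prior updating. Their axioms concern preferences over rich sets of acts. A belief cell records only which side of each bet the agent prefers.

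Sets of priors have also been studied under the reading that one event is at least as likely as another when all priors agree that it is. Alon and Lehrer [2] give a representation theorem for this reading, and [1, 4] give complete logics. Under that reading, belief need not satisfy (sc). Halpern and Pucella [10] axiomatize upper probability in a language with explicit numbers.

For a single measure, finite axiomatizability fails both for comparative probability [11] and for unconditional majority belief [14]. Those results rest on linear cancellation conditions, which maxmin agents need not obey. It is also observed in [11] that comparisons of conditional probabilities under one measure can force irrational values.

Our proofs borrow two familiar ideas. Dominating a portfolio of accepted bets is the principle behind Walley's natural extension [19]. The minimum-ratio argument in Theorem 6 is standard in Perron–Frobenius theory; see for instance [7].

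Several questions remain. We have not treated priors that give some worlds probability zero, for which (sc) can fail. We do not know whether rational coefficients suffice in (Ring), or how hard it is to test condition (3) on a given list of bets. It would also be natural to fix the number of priors.

## Appendix A: Sufficiency of the Ring Condition

We complete the proof of Theorem 6, using two classical results.

**Motzkin's transposition theorem** (see [16]). Suppose a finite system of homogeneous linear inequalities, of the forms $L(z)\ge0$ and $L(z)>0$, has no solution. Then some non-negative combination of the forms $L$ vanishes identically, with a positive multiplier on at least one strict inequality.

**The KKM lemma** [12]. Let $\Delta$ be the simplex of probability vectors on a finite set $\mathcal K$, and let $F_K\subseteq\Delta$ be closed for each $K\in\mathcal K$. If every $\theta\in\Delta$ lies in some $F_K$ with $\theta_K>0$, then the sets $F_K$ have a common point.

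Assume that every ring is exact and contains no strict index. We will find a threshold for each comparison $i$, and a prior that holds $f_i$ to its threshold while keeping every $e_j$ at or above its own.

Among the partitions of $E$ in which each block is a singleton or carries a ring, choose a partition $\mathcal K$ with as few blocks as possible. Call a block *rigid* if it carries a ring, and fix one such ring, with numbers $t_i$ and $\lambda_{ij}$. Call the other blocks *free*. A free block is a singleton $\{i\}$, and we put $t_i=1$. Every strict index forms a free block.

For $\theta\in\Delta$ and $i\in K\in\mathcal K$, put $v_i=\theta_Kt_i$. If $K$ is rigid, put
$$T_i=\{j\in K:\ e_j^+\subseteq f_i^+\text{ and }e_j^-\subseteq f_i^-\}.$$
If $K$ is free, put $T_i=\emptyset$.

Let $\Sigma_i(\theta)$ be the following system in an unknown function $z:c(f_i)\to\mathbb R$, where $z(X)$ denotes the sum over $X$.

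- **(a)** $z(s)>0$ for all $s\in c(f_i)$.
- **(b)** $z(e_j^+)\ge v_j\,z(e_j^-\cap f_i^-)$ for each $j\in E$ with $e_j^+\subseteq f_i^+$. The inequality is strict unless $j\in T_i$.
- **(c)** $v_i\,z(f_i^-)\ge z(f_i^+)$. The inequality is strict if $K$ is free.

Let $U_K$ be the set of $\theta\in\Delta$ such that $\Sigma_i(\theta)$ is solvable for all $i\in K$.

**Lemma 14.** *The set $U_K$ is open in $\Delta$, and $\theta_K>0$ for all $\theta\in U_K$.*

*Proof.* The second claim follows from (a) and (c). For the first, let $z$ solve $\Sigma_i(\theta)$, with $i\in K$, and let $\theta'$ be close to $\theta$. Multiply $z$ by $\theta'_K/\theta_K$ on $f_i^+$, and leave it unchanged on $f_i^-$. In passing to $\Sigma_i(\theta')$, both sides of each non-strict inequality are multiplied by this factor. The strict inequalities survive by continuity. ∎

**Lemma 15.** *The sets $U_K$ cover $\Delta$.*

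*Proof.* Suppose $\theta$ lies in none of them. Let $E'$ be the union of the blocks $K$ with $\theta_K>0$. For each such block choose $i=i_K\in K$ such that $\Sigma_i(\theta)$ is unsolvable.

Motzkin's theorem gives non-negative multipliers $\sigma(s)$, $\rho_j$ and $\kappa$ for (a), (b) and (c). Put $\rho_j=0$ for the indices $j$ that do not occur in (b). The vanishing of the combination means that
$$\sigma+\sum_j\rho_j\mathbf 1_{e_j^+}=\kappa\ \text{ on }f_i^+,\qquad\sum_j\rho_jv_j\mathbf 1_{e_j^-}=\kappa v_i+\sigma\ \text{ on }f_i^-.$$
If $\kappa=0$, the first equation forces every $\rho_j$ to be zero, and then $\sigma=0$ as well. This is impossible, so we may assume $\kappa=1$.

Discard the indices outside $E'$, for which $v_j=0$. The row $\rho=(\rho_j)_{j\in E'}$ then satisfies (R1) and (R2) for $i$, with $v$ in place of $t$. We claim:

$(*)$ If $K$ is rigid, then this row is inexact, or $\rho_j>0$ for some $j\in E'\setminus K$.

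For rigid $K$, inequality (c) is not strict. So some $\sigma(s)$ is positive, or some $\rho_j$ with $j\notin T_i$ is positive. There are four cases.

- If $\sigma(s)>0$, then (R1) or (R2) is strict at $s$.
- If $j\notin E'$, then discarding $j$ makes (R1) strict on $e_j^+$.
- If $j\in K\setminus T_i$, then $e_j^-\not\subseteq f_i^-$, and (R2) is strict on $e_j^-\setminus f_i^-$.
- Otherwise $j\in E'\setminus K$.

This proves $(*)$.

Now build a matrix indexed by $E'$. For a free block, use its row $\rho$. For a rigid block $K$, use the rows of its fixed ring, extended by zeros, but replace row $i_K$ by its average with $\rho$. Since $v$ is proportional to $t$ on each block, all rows satisfy (R1) and (R2) for $v$.

Take a strongly connected component $I$ of the graph of this matrix that no edge leaves. The matrix and $v$ restrict to a ring on $I$. Every block in $E'$ is strongly connected in this graph, so $I$ is a union of blocks. By the minimality of $\mathcal K$, it is a single block $K$. This block carries a ring, so it is rigid.

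No edge leaves $K$, so its row $\rho$ is inexact by $(*)$. Then the averaged row is inexact too. This contradicts the assumption that all rings are exact. ∎

Let $g_K(\theta)$ be the distance from $\theta$ to $\Delta\setminus U_K$, or $1$ if that set is empty. By the two lemmas and compactness, $\max_Kg_K\ge\delta$ on $\Delta$ for some $\delta>0$. The closed sets $F_K=\{g_K\ge\delta\}\subseteq U_K$ satisfy the hypothesis of the KKM lemma, by Lemma 14. So there is a point $\theta\in\bigcap_KU_K$.

Fix this point, and a solution $z_i$ of each $\Sigma_i(\theta)$. For $\eta>0$ define positive weights
$$P_i(s)=\begin{cases}\eta^2z_i(s)&\text{if }s\in f_i^+,\\ z_i(s)&\text{if }s\in f_i^-,\\ \eta&\text{otherwise.}\end{cases}$$
For small enough $\eta$ we have
$$P_i(e_j^+)\ge\eta^2v_jP_i(e_j^-)\qquad\text{for all }i,j\in E.$$
There are three cases to check.

- If $e_j^+\not\subseteq f_i^+$, the left side is at least $\eta$ and the right side is $O(\eta^2)$.
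- If $j\in T_i$, the inequality is (b) multiplied by $\eta^2$.
- Otherwise (b) is strict. This suffices, because $P_i(e_j^+)=\eta^2z_i(e_j^+)$ and $P_i(e_j^-)=z_i(e_j^-\cap f_i^-)+O(\eta)$.

Normalize the $P_i$, which changes no ratios. The lower odds of the resulting set of priors satisfy
$$\ell(e_i)\ \ge\ \eta^2v_i\ \ge\ \frac{P_i(f_i^+)}{P_i(f_i^-)}\ \ge\ \ell(f_i).$$
The middle inequality is (c), so it is strict at every strict index. This proves Theorem 6. ∎

If all the chosen $t_i$ are rational, the priors can be taken rational. The non-empty open set $\bigcap_KU_K$ contains a rational point $\theta$. Each $\Sigma_i(\theta)$ is then a solvable linear system with rational coefficients, so it has a rational solution. Finally, choose $\eta$ rational.

## Appendix B: Completeness of CN⊕(Ring) and CN

We prove the completeness claims of Theorems 10 and 13 together. Let $L$ be CN⊕(Ring) with prior-by-prior updating, or CN with maximum likelihood updating. Let $\chi$ be $L$-consistent, and let $\Phi$ be its set of subformulas.

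A *type* is a subset $s$ of $\Phi$, viewed as a truth assignment to the members of $\Phi$. Let $\hat s$ be the conjunction of the formulas in $s$ and the negations of those in $\Phi\setminus s$. For a set $X$ of types, let $\hat X=\bigvee_{s\in X}\hat s$.

The type of a maximal $L$-consistent set $\Gamma$ is $\Gamma\cap\Phi$. Its *$a$-view* is the pair $(S,N)$, where
$$S=\{s:\check K_a\hat s\in\Gamma\},\qquad N(X)=\{Y\subseteq X:B_a(\hat X,\hat Y)\in\Gamma\}\quad\text{for }X\subseteq S.$$
By (T), the type of $\Gamma$ belongs to $S$. For a Boolean combination $\phi$ of members of $\Phi$, let $\|\phi\|$ be the set of types in $S$ that make it true.

**Lemma 16.** *For such combinations $\phi$ and $\psi$:*

1. *$K_a\phi\in\Gamma$ iff $\|\phi\|=S$;*
2. *$B_a(\phi,\psi)\in\Gamma$ iff $\|\phi\wedge\psi\|\in N(\|\phi\|)$.*

*Moreover, $(S,N)$ is a belief cell, and finitely many rational priors represent it under the updating rule of $L$.*

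*Proof.* The operator $K_a$ is normal, and $K_a\neg\hat s\in\Gamma$ exactly when $s\notin S$. This gives (1).

For (2), put $X=\|\phi\|$ and $Y=\|\phi\wedge\psi\|$. By (C) and (M), $B_a(\phi,\psi)$ is equivalent to $B_a(\phi,\phi\wedge\psi)$. By (1), $\Gamma$ contains $K_a(\phi\leftrightarrow\hat X)$ and $K_a((\phi\wedge\psi)\leftrightarrow\hat Y)$. So, by (M) and (EC), $B_a(\phi,\phi\wedge\psi)\in\Gamma$ iff $B_a(\hat X,\hat Y)\in\Gamma$.

Given (1) and (2), axioms (D) and (SC), applied to formulas of the form $\hat X$, yield (d) and (sc). If $L$ is CN, the first part of Theorem 13 now provides the priors.

If $L$ is CN⊕(Ring), take a ring of acceptable bets $e_i$ in $(S,N)$. Put $\phi_i=\widehat{c(e_i)}$ and $\psi_i=\widehat{e_i^+}$. By (1) and (2), the antecedent of the corresponding instance of (Ring) lies in $\Gamma$. Hence so does the consequent, and all $c(e_i)$ are equal. Theorem 8 provides the priors. ∎

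As worlds, take the tuples consisting of the type of $\Gamma$ and its $a$-views for all agents $a$, where $\Gamma$ ranges over the maximal $L$-consistent sets. There are finitely many such tuples. A letter is true at a world if it belongs to its type. Two worlds lie in the same $a$-cell if they have the same $a$-view.

The types occurring in the $a$-cell with view $(S,N)$ are exactly the members of $S$. One inclusion was noted above. For the other, let $\Gamma$ have this view and let $s\in S$. By normality, $\{\xi:K_a\xi\in\Gamma\}\cup\{\hat s\}$ extends to a maximal consistent set $\Gamma'$, which has type $s$. By (5B) and (4B), $\Gamma$ and $\Gamma'$ contain the same formulas of the form $B_a(\phi,\psi)$. So they have the same $a$-view.

For each cell, take the priors on $S$ given by Lemma 16. Transfer each of them to the cell by dividing the probability of each type equally among the worlds of that type. This preserves the probability of every set of types. So, under either updating rule, it preserves all beliefs about sets of types conditional on sets of types.

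By induction, using Lemma 16(2) for the belief case, a formula of $\Phi$ holds at a world iff it belongs to the type of that world. Some maximal consistent set contains $\chi$. So $\chi$ holds at some world of this finite model with rational priors. ∎

## Appendix C: Belief Cells without Short Rings

We prove Lemma 11. Let $m\ge7$, and let $S$ be the set of the $2m$ worlds of Example 9. From the definition of $H_j$,
$$x_k\in H_j\iff j\in\{k-2,k-1,k+1\},\qquad y_k\in H_j\iff j\in\{k-2,k-1,k+2\}.\tag{1}$$
In particular, $G_k\subseteq H_j$ iff $k\in\{j+1,j+2\}$.

Call a set *small* if it is contained in some $H_i$. For a bet $e$, we say that:

- $e$ is *local* if both $e^+$ and $e^-$ are small;
- $e$ is *backed* if $e^-\subseteq\bigcup\{H_i:G_i\subseteq e^+\}$;
- $e$ has *position* $i$ if $G_i\subseteq e^+$ and $e^-\subseteq H_i$.

**Lemma 17.** *If $e$ is local and both $e$ and $\bar e$ are backed, then exactly one of them has a position.*

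*Proof.* Put $I=\{i:G_i\subseteq e^+\}$ and $J=\{j:G_j\subseteq e^-\}$. These sets are disjoint, and they are non-empty because both bets are backed. Since both sides of $e$ are small, each of $I$ and $J$ consists of one index or two consecutive indices.

As $e$ is backed, (1) shows that each member of $J$ is within distance $2$ of a member of $I$. So $I\cup J$ lies among five consecutive indices. Let $k$ be its first member. By symmetry we may assume $k\in I$, so that $J\subseteq\{k+1,\dots,k+4\}$.

Since $m\ge7$, neither $k-1$ nor $k-2$ belongs to $J$. As $\bar e$ is backed, $G_k\subseteq\bigcup_{j\in J}H_j$, so (1) gives $k+1,k+2\in J$. The only $H_i$ that contains both $G_{k+1}$ and $G_{k+2}$ is $H_k$. Since $e^-$ is small, $e^-\subseteq H_k$. Thus $e$ has position $k$.

If $e$ and $\bar e$ had positions $i$ and $j$, then $G_j\subseteq H_i$ and $G_i\subseteq H_j$. Both $j-i$ and $i-j$ would be $1$ or $2$ modulo $m$, which is impossible. ∎

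Order the subsets of $S$ linearly by listing first the small sets and then the others, each group by increasing size. This order $<$ extends proper inclusion. From each pair $\{e,\bar e\}$ choose one bet as follows.

1. If the bets are local and both are backed, choose the one with a position.
2. If they are local and exactly one is backed, choose that one.
3. In all other cases, choose $e$ iff $e^-<e^+$.

Each $(G_i,H_i)$ is chosen by the first rule.

**Lemma 18.** *Every ring of chosen bets has at least $m/2$ members.*

*Proof.* Every member of a ring has a predecessor and a successor. An edge $e\to f$ implies $f^+\subseteq e^-$. Moreover, $e^+$ is covered by the sets $f^-$ with $e\to f$.

First, all members are local. A chosen bet that is not local falls under the third rule, so its winning side is not small. If the ring contains such a bet, take a member $f$ whose winning side $f^+$ is largest in the order $<$, and an edge $e\to f$. Then $e^-\supseteq f^+$ is not small, so $e$ falls under the third rule. This gives $e^+>e^-\ge f^+$, a contradiction.

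Next, if all successors of $e$ are backed, then $\bar e$ is backed, because
$$e^+\subseteq\bigcup_{e\to f}f^-\subseteq\bigcup\{H_i:G_i\subseteq e^-\}.$$
Suppose some member is not backed, and take such a member $e$ with $e^+$ least. It was chosen by the third rule and is local, so $\bar e$ is not backed and $e^-<e^+$. Hence some successor $f$ is not backed, and $f^+\le e^-<e^+$. This contradicts the choice of $e$.

So all members are backed, and therefore so are their opposites. Every member was thus chosen by the first rule. Fix a position for each. If $e\to f$, with positions $i$ and $j$, then $G_j\subseteq f^+\subseteq e^-\subseteq H_i$. So the position advances by $1$ or $2$ modulo $m$ along each edge. The graph contains a simple directed cycle, and this cycle must have at least $m/2$ members. ∎

Put $N(\emptyset)=\emptyset$. For non-empty $X$, let $N(X)$ consist of $X$ and the sets $e^+$ for the chosen bets $e$ with condition $X$. Then (d) holds, and the acceptable bets are exactly the chosen ones.

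Suppose (sc) fails for $Y\subsetneq Z\subseteq X$, so that $X\setminus Y\notin N(X)$ and $Z\notin N(X)$. Then $Y\neq\emptyset$ and $Z\neq X$, and both $(Y,X\setminus Y)$ and $(X\setminus Z,Z)$ are chosen. These two bets form a ring, with $t_1=t_2=\lambda_{12}=\lambda_{21}=1$ and $\lambda_{11}=\lambda_{22}=0$. This contradicts Lemma 18.

Hence $(S,N)$ is a belief cell, and Lemma 11 follows. ∎
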